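\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\title{Short proofs of dominance in estimating the entropy of normal populations with ordered means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two normal populations with a common variance and ordered means, Mondal and Patra showed that the best affine equivariant estimator of the entropy is dominated, under a general location invariant loss, by a truncated estimator and by a family containing a smooth estimator. We give short proofs of these results. For the truncated estimator we compare the two losses directly, so no conditional minimizer has to be located and the loss need not be convex or even continuous. For the family we slice the risk difference along level sets and integrate out the sum of squares first. This removes the partitions, changes of variable and ratios of distribution functions of the earlier proofs, and it allows estimators with jumps.
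\end{abstract}

\section{Introduction}
Shannon \cite{shannon} measured the uncertainty in a random variable $X$ with density $p$ by its entropy $-E\ln p(X)$. For two independent normal populations with common variance $\sigma^2$, the joint entropy is $1+\ln(2\pi)+2\ln\sigma$. The quantity to be estimated is therefore $\tau=\ln\sigma$.

Stein \cite{stein} discovered that the usual estimator of a normal variance can be improved by a truncation that uses the sample mean. Brown \cite{brown} obtained improvements under bowl shaped losses. Brewster and Zidek \cite{bz} made the comparison of minimizers of conditional risks into a general method, and they constructed a smooth estimator as a limit of step estimators. Kubokawa \cite{kubokawa} derived both kinds of estimator from an integral expression of the risk difference (IERD). Misra, Singh and Demchuk \cite{msd} treated the entropy of a multivariate normal distribution, and Tripathy, Kumar and Pal \cite{tkp} treated the common standard deviation of two normal populations with ordered means. Recently, Kourouklis \cite{kourouklis} extended the IERD argument to scale mixtures and pointed out that improved estimators of $\sigma$ translate directly into improved estimators of the entropy.

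Mondal and Patra \cite{mp} studied the estimation of $\tau$ under ordered means. Their main result is that the best affine equivariant estimator (BAEE) can be improved. It has a truncated form \cite[Theorems 2.1--2.3]{mp} and a smooth form \cite[Theorems 3.2--3.4]{mp}, which they obtained by the methods of \cite{bz} and \cite{kubokawa}. We prove both forms. The estimators are theirs, and our contribution lies in the proofs. Their results on Pitman closeness and interval estimation are not considered here.

Let $X_1,X_2$ be the means of independent samples of size $n\ge2$ from $N(\mu_1,\sigma^2)$ and $N(\mu_2,\sigma^2)$, where $\mu_1\le\mu_2$, and let $S^2$ be the pooled sum of squares. Put
\[
V=\frac{S^2}{\sigma^2},\qquad Y=\sqrt{\frac n2}\,\frac{X_2-X_1}{\sigma},\qquad U=V+Y^2,\qquad W=\frac{X_2-X_1}{S}.
\]
Then $V\sim\chi^2_{2n-2}$ and $Y\sim N(\theta,1)$ are independent, with $\theta=\sqrt{n/2}\,(\mu_2-\mu_1)/\sigma\ge0$. We consider estimators $\delta_\phi=\ln S+\phi(W)$, with $\phi$ measurable, under the loss $L(\delta-\tau)$. Their risks depend only on $\theta$. We therefore take $\sigma=1$ and write $R(\delta,\theta)=E_\theta L(\delta)$. The conditions on the loss used in \cite{mp} are as follows.
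\begin{enumerate}
\item[(C1)] $L$ is strictly convex, with minimum $L(0)=0$.
\item[(C2)] $EL(\ln S+a)$ and $\rho(a)=E_0L(\ln\sqrt U+a)$ are finite for all real $a$, and can be differentiated under the expectation.
\end{enumerate}
The BAEE is $\delta_0=\ln S+d_0$, where $d_0$ minimizes $EL(\ln S+a)$. We denote the minimizer of $\rho$ by $m_0$. Under (C1) and (C2) these constants are the unique roots of
\begin{equation}\label{roots}
EL'(\ln S+d_0)=0,\qquad E_0L'(\ln\sqrt U+m_0)=0 .
\end{equation}

We use two standard facts about the model. First, the likelihood ratio of $(S,Y)$ at $\theta$ against $0$ is $\Lambda=e^{\theta Y-\theta^2/2}$. Second, when $\theta=0$, the variable $U\sim\chi^2_{2n-1}$ is independent of $W$, because the length and the direction of a standard normal vector are independent. The definitions give
\begin{equation}\label{polar}
\ln S=\ln\sqrt U-\ell(W),\qquad Y=c(W)\sqrt U,
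\end{equation}
where $\ell(w)=\frac12\ln(1+nw^2/2)$ and $c(w)=w\sqrt{n/(2+nw^2)}$.

We say that a function $h$ \emph{crosses upward at} $x_0$ if $h(x)\le0$ for $x<x_0$ and $h(x)\ge0$ for $x>x_0$. For such an $h$ and any nondecreasing $\lambda$,
\begin{equation}\label{cross}
h(x)\lambda(x)\ge h(x)\lambda(x_0)\qquad\text{for all }x,
\end{equation}
since $h(x)$ and $\lambda(x)-\lambda(x_0)$ never have opposite signs. This observation is classical; see Karlin and Rubin \cite{kr} and \cite[Lemma 2.1]{kubokawa}. The proofs below are short because of the choice of $h$.

Section \ref{sec2} deals with the truncated estimator, and Section \ref{sec3} with the smooth estimator and its family. Section \ref{sec4} compares the proofs with the earlier ones. The appendix verifies two facts about the constants that define the estimators.

\section{Improved estimation of $\tau$ by truncation}\label{sec2}
In this section $L$ need only be \emph{bowl shaped}: nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, with $L(0)=0$. We assume that the expectations in (C2) are finite and that $\rho$ has a unique minimizer $m_0$. This holds under (C1) and (C2). It also holds for a bowl shaped loss satisfying (C2) when $m_0$ is specified, as in \cite{mp}, as the unique root in (\ref{roots}); see the appendix. Given $\phi$, define
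\begin{equation}\label{stein}
\delta_S=\ln S+\phi_S(W),\qquad
\phi_S(w)=\begin{cases}
\max\{\phi(w),\,m_0+\ell(w)\},& w<0,\\
\min\{\phi(w),\,m_0+\ell(w)\},& w>0.
\end{cases}
\end{equation}

Fix $w\ne0$ with $\phi_S(w)\ne\phi(w)$, and put $Z=\ln\sqrt U$ and $b=\phi(w)-\ell(w)$. By (\ref{polar}), when $W=w$ we have
\[
\delta_\phi=Z+b,\qquad \delta_S=Z+m_0,\qquad \Lambda=\lambda(Z),\quad\text{where }\lambda(z)=\exp\{\theta c(w)e^{z}-\theta^2/2\}.
\]
Both $b-m_0$ and $c(w)$ have the sign of $w$. Consider the difference of the two losses,
\[
h(z)=L(z+b)-L(z+m_0).
\]
If $w>0$, then $h$ is nonpositive for $z\le-b$, nonnegative for $z\ge-m_0$, and nondecreasing in between. So $h$ crosses upward at some $z_0$, while $\lambda$ is nondecreasing. If $w<0$, the same is true of $-h$ and $-\lambda$. In both cases (\ref{cross}) gives $h(Z)\lambda(Z)\ge h(Z)\lambda(z_0)$. Since $Z$ and $W$ are independent at $\theta=0$, it follows that
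\[
E_0[L(\delta_\phi)\Lambda\mid W=w]\ \ge\ E_0[L(\delta_S)\Lambda\mid W=w]+\lambda(z_0)\{\rho(b)-\rho(m_0)\}.
\]
The last term is positive, and at the remaining values of $w$ the two estimators agree. Integrating over $w$, we have proved the following theorem.

\begin{theorem}\label{thS}
For every measurable $\phi$ and every $\theta\ge0$, we have $R(\delta_S,\theta)\le R(\delta_\phi,\theta)$. The inequality is strict unless $\delta_S=\delta_\phi$ almost surely or both risks are infinite.
\end{theorem}

This is \cite[Theorem 2.2]{mp}, with the two unavoidable exceptions to strictness made explicit. Neither occurs when $\phi$ is constant, since the risk of $\delta_\phi$ is then finite and $\ell(w)\to\infty$ as $w\to-\infty$. We thus obtain \cite[Theorem 2.1]{mp} without its hypothesis $d_0>m_0$.

\begin{corollary}\label{corS}
The estimator (\ref{stein}) with $\phi\equiv d_0$ has strictly smaller risk than the BAEE whenever $\mu_1\le\mu_2$.
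\end{corollary}

\begin{example}
For $L_1(t)=t^2$ we have $d_0=-\frac12[\ln2+\psi(n-1)]$ and $m_0=-\frac12[\ln2+\psi(n-\frac12)]$, where $\psi$ is the digamma function.
\end{example}

\begin{example}
Discontinuous losses are allowed. Let $L(t)$ be the indicator of $|t|>\varepsilon$, where $\varepsilon>0$. The derivative in $a$ of $P(|\ln\sqrt{\chi^2_k}+a|\le\varepsilon)$ has the sign of $e^{-2a}\sinh2\varepsilon-2k\varepsilon$. Hence $d_0$ and $m_0$ equal $\frac12\ln\{\sinh(2\varepsilon)/(2k\varepsilon)\}$ with $k=2n-2$ and $k=2n-1$, respectively. By Corollary \ref{corS}, the interval $\delta_S\pm\varepsilon$ covers $\tau$ with higher probability than $\delta_0\pm\varepsilon$.
\end{example}

\subsection{Maximum likelihood estimators}
The maximum likelihood estimator (MLE) of $\tau$ has $\phi(w)=-\frac12\ln(2n)$. The restricted MLE adds $\ell(w)$ to this when $w<0$. Both have finite risk, because $\Lambda\le1$ on $\{W<0\}$. Truncation changes the restricted MLE for all $w<0$ if $m_0>-\frac12\ln(2n)$, and for small $w>0$ if $m_0<-\frac12\ln(2n)$. So Theorem \ref{thS} gives \cite[Theorem 2.3]{mp} in the following form.

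\begin{corollary}
The truncation (\ref{stein}) strictly lowers the risk of the MLE at every $\theta\ge0$. It does the same for the restricted MLE unless $m_0=-\frac12\ln(2n)$, in which case it leaves that estimator unchanged.
\end{corollary}

\section{Smooth improved estimation of $\tau$}\label{sec3}
As in \cite[Section 3]{mp}, we now assume (C1) and (C2). We write $E[X;A]$ for $E[X\mathbf 1_A]$. The conditional risk $E_0[L(\ln S+r)\mid |W|\le t]$ is strictly convex in $r$, with derivative
\[
K(r,t)=E_0\bigl[L'(\ln S+r)\bigm| |W|\le t\bigr].
\]
The next lemma describes its minimizer. It concerns only $\theta=0$, and its short proof is in the appendix.

\begin{lemma}\label{lemr}
For $0<t<\infty$, the increasing function $K(\cdot,t)$ has a unique zero $r_0(t)$, and $m_0<r_0(t)<d_0$. Moreover, $r_0(t)$ increases to $d_0$ as $t$ increases to $\infty$.
\end{lemma}

\begin{theorem}\label{thBZ}
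Let $0<\alpha<\infty$ and
\[
\phi_1(t)=\begin{cases}r_0(\alpha),&t\le\alpha,\\ d_0,&t>\alpha,\end{cases}\qquad
\phi_2(t)=\begin{cases}r_0(t),&t\le\alpha,\\ d_0,&t>\alpha,\end{cases}\qquad
\phi_3(t)=r_0(t).
\]
Each estimator $\ln S+\phi_i(|W|)$ dominates $\delta_0$. For $i=1,2$ the risk is strictly smaller at every $\theta$.
\end{theorem}

The cases $i=1,2$ give \cite[Theorems 3.2 and 3.3]{mp}. We deduce all three cases from the next theorem.

\subsection{A family of dominating estimators}
\begin{theorem}\label{thK}
Let $\delta=\ln S+\phi(|W|)$, where $\phi:(0,\infty)\to\mathbb R$ satisfies the following conditions:
\begin{enumerate}
\item[(i)] $\phi$ is nondecreasing and $\phi(t)\to d_0$ as $t\to\infty$;
\item[(ii)] $E_0[L'(\ln S+\phi(t));\,|W|\le t]\ge0$ for every $t>0$.
\end{enumerate}
Then $R(\delta,\theta)\le R(\delta_0,\theta)$ for every $\theta$. The inequality is strict for $\theta\ne0$ unless $\phi\equiv d_0$.
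\end{theorem}

This contains \cite[Theorem 3.4]{mp}. There the argument of $\phi$ is $W^2$, and the expectation in (ii) is written, up to the factor $n$, as an integral.

\medskip
\noindent\textbf{Proof:} We have $L(\delta_0)-L(\delta)=\int_{\phi(|W|)}^{d_0}L'(\ln S+a)\,da$. The positive part of the integrand contributes at most $L(\delta_0)$, which is integrable. So Fubini's theorem gives
\begin{equation}\label{level}
R(\delta_0,\theta)-R(\delta,\theta)=\int_{\inf\phi}^{d_0}I_\theta(a)\,da,\qquad
I_\theta(a)=E_\theta\bigl[L'(\ln S+a);\,\phi(|W|)<a\bigr].
\end{equation}
Fix $a\in(\inf\phi,d_0)$. By (i), $t=\sup\{s:\phi(s)<a\}$ is positive and finite. Up to a null set, the event in $I_\theta(a)$ is
\[
\{|W|\le t\}=\{S\ge\kappa|Y|\},\qquad \kappa=t^{-1}\sqrt{2/n}.
\]
For $s<t$, condition (ii) and the monotonicity of $L'$ give $E_0[L'(\ln S+a);|W|\le s]\ge0$. Letting $s\uparrow t$, we get $I_0(a)\ge0$.

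Now integrate out $S$. By independence, $I_\theta(a)=E_\theta\,h(|Y|)$, where
\[
h(y)=E\bigl[L'(\ln S+a);\,S\ge\kappa y\bigr],\qquad y\ge0,
\]
is bounded and does not depend on $\theta$. As long as $\kappa y\le e^{-a}$, raising $y$ discards only negative values of $L'(\ln S+a)$, so $h$ increases. After that only positive values remain, so $h>0$. Hence $h$ crosses upward at some $y_0\ge0$. By the symmetry of $Y$ at $\theta=0$ and by (\ref{cross}),
\[
e^{\theta^2/2}I_\theta(a)=E_0\bigl[h(|Y|)\cosh(\theta|Y|)\bigr]\ \ge\ \cosh(\theta y_0)\,I_0(a)\ \ge\ 0 .
\]
The first inequality is strict for $\theta\ne0$, since $h(y)>0$ for large $y$. Both assertions now follow from (\ref{level}). \done

\noindent\textbf{Proof of Theorem \ref{thBZ}:} By Lemma \ref{lemr}, condition (ii) says that $\phi\ge r_0$, and each $\phi_i$ is nonconstant and satisfies (i) and (ii). Only strictness at $\theta=0$ for $i=1,2$ remains. It follows from (\ref{level}), because $I_0(a)=K(a,\alpha)P_0(|W|\le\alpha)>0$ for $r_0(\alpha)<a<d_0$. \done

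\begin{example}
For $L_1(t)=t^2$ we have $\rho'(a)=2(a-m_0)$. For the linex loss $L_2(t)=e^{a_1t}-a_1t-1$, with $a_1\ne0$ and $a_1>2-2n$, we have $\rho'(a)=a_1(e^{a_1(a-m_0)}-1)$. Formula (\ref{K}) in the appendix gives, respectively,
\[
r_0(t)=m_0+E_0\bigl[\ell(W)\bigm||W|\le t\bigr],\qquad
r_0(t)=m_0-\frac1{a_1}\ln E_0\bigl[e^{-a_1\ell(W)}\bigm||W|\le t\bigr].
\]
With these lower bounds on $\phi$, Theorem \ref{thK} gives \cite[Corollaries 3.5 and 3.6]{mp}.
\end{example}

\begin{remark}
The monotonicity of $L'$ was used in the proof of Theorem \ref{thK} only to pass over the jumps of $\phi$. If $\phi$ is continuous, then $a=\phi(t)$ and $I_0(a)\ge0$ is condition (ii) itself. The risk inequality then holds, by the same proof, for every absolutely continuous bowl shaped loss satisfying (C2).
\end{remark}

\section{Concluding remarks}\label{sec4}
Conditioning on $W$ in Section \ref{sec2} is Stein's idea \cite{stein}, and comparing two actions through a sign change of their loss difference goes back to Karlin and Rubin \cite{kr}. The proof in \cite{mp}, following \cite{bz}, derives the conditional density for every $\theta$, uses the bowl shape of every conditional risk, and orders the conditional minimizers. Applying (\ref{cross}) to the loss difference removes all three steps. The saving is largest for nonconvex losses. When $\theta w>0$, the conditional density of $Z$ is proportional to $\exp\{(2n-1)z-e^{2z}/2+\theta c(w)e^z\}$. This is not log-concave, so the usual likelihood ratio criterion for a bowl shaped risk does not apply to it.

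The simplest earlier proof of Theorem \ref{thK} that we know is the IERD argument of \cite{kubokawa}, which is also used in \cite{mp} and \cite{kourouklis}. It differentiates $\phi$ along rays, changes variables in a triple integral, integrates out $Y$, and then needs the ratio of a noncentral to a central distribution function to be monotone. For absolutely continuous $\phi$, formula (\ref{level}) is Kubokawa's expression with the level $a=\phi(t)$ as the variable. In this form it is a single application of Fubini's theorem, and it remains valid when $\phi$ has jumps. Integrating out $S$ instead of $Y$ replaces the ratio of distribution functions by $\cosh$.

Since jumps are allowed, the step estimator and the smooth estimator need no separate treatment. This dispenses with the partitions and Fatou's lemma of \cite{bz,mp}, and with the comparisons of ratios of Gaussian integrals in the appendix of \cite{mp}.

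\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\noindent\textbf{Proof of Lemma \ref{lemr}:} By (\ref{polar}) and the independence of $U$ and $W$ at $\theta=0$,
\begin{equation}\label{K}
K(r,t)=E_0\bigl[\rho'(r-\ell(W))\bigm||W|\le t\bigr].
\end{equation}
Here $\rho'$ is continuous and strictly increasing, $\ell(w)$ is strictly increasing in $|w|$, and $W$ has a positive density. Hence $K$ is continuous and strictly increasing in $r$, and strictly decreasing in $t\in(0,\infty]$. For finite $t$,
\[
K(m_0,t)<\rho'(m_0)=0=K(d_0,\infty)<K(d_0,t).
\]
So there is a unique zero $r_0(t)\in(m_0,d_0)$, and it increases with $t$. If $r<d_0$, then $K(r,t)\to K(r,\infty)<0$, so that $r_0(t)>r$ for large $t$. \done

\noindent\textbf{The two descriptions of $m_0$ agree.} This is immediate for convex $L$. Suppose that $L$ is bowl shaped and satisfies (C2), and that $m_0$ is the unique zero of $\rho'$. At $\theta=0$, the density of $e^{2s}U$ relative to that of $U$ is
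\[
\lambda_s(u)=e^{-(2n-1)s}\exp\{(1-e^{-2s})u/2\}.
\]
Thus $\rho'(m_0+s)=E_0[h(U)\lambda_s(U)]$, where $h(u)=L'(\ln\sqrt u+m_0)$ crosses upward at $e^{-2m_0}$ and $E_0h(U)=0$. The function $s\lambda_s$ is nondecreasing, so (\ref{cross}) gives $s\rho'(m_0+s)\ge0$. This is strict for $s\ne0$ because the zero is unique. Hence $m_0$ is the unique minimizer of $\rho$. \done

\begin{thebibliography}{99}
\bibitem{bz} J. F. Brewster and J. V. Zidek, Improving on equivariant estimators, \emph{Ann. Statist.} 2 (1974), 21--38.

\bibitem{brown} L. D. Brown, Inadmissibility of the usual estimators of scale parameters in problems with unknown location and scale parameters, \emph{Ann. Math. Statist.} 39 (1968), 29--48.

\bibitem{kr} S. Karlin and H. Rubin, The theory of decision procedures for distributions with monotone likelihood ratio, \emph{Ann. Math. Statist.} 27 (1956), 272--299.

\bibitem{kourouklis} S. Kourouklis, Brown's loss function and estimation of the scale parameter and the entropy in scale mixture models with unknown location, arXiv:2610.13460 (2026).

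\bibitem{kubokawa} T. Kubokawa, A unified approach to improving equivariant estimators, \emph{Ann. Statist.} 22 (1994), 290--299.

\bibitem{msd} N. Misra, H. Singh and E. Demchuk, Estimation of the entropy of a multivariate normal distribution, \emph{J. Multivariate Anal.} 92 (2005), 324--342.

\bibitem{mp} S. Mondal and L. K. Patra, Estimation of the entropy of normal populations under prior information, arXiv:2603.07971 (2026).

\bibitem{shannon} C. E. Shannon, A mathematical theory of communication, \emph{Bell System Tech. J.} 27 (1948), 379--423 and 623--656.

\bibitem{stein} C. Stein, Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean, \emph{Ann. Inst. Statist. Math.} 16 (1964), 155--160.

\bibitem{tkp} M. R. Tripathy, S. Kumar and N. Pal, Estimating common standard deviation of two normal populations with ordered means, \emph{Stat. Methods Appl.} 22 (2013), 305--318.
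\end{thebibliography}
\end{document}
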